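# Exact Throughput of Beam Tracking and Rate Adaptation from ACK/NACK Feedback in the Large-Array Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the large-array limit of the best throughput that a base station (BS) can obtain when, after initial access, it selects beams and rates from ACK/NACK messages or other finite-alphabet reports alone. The result covers any fixed number of interfering users and Gaussian channels with finitely many angular clusters and arbitrary Doppler spectra. We assume known statistics, a smooth and positive feedback law, precoders limited only in power, and an initial estimate that remains correlated with the channel. With $N$ antennas, each cluster spans order $N$ dimensions, and the coherence time and horizon are of order $N^2$ slots. As $N\to\infty$, the optimum over all adaptive policies converges to the value of an explicit deterministic scheduling problem. A linear filter driven by randomly dithered beams approaches this value. The converse rests on a Bayesian Cramér–Rao bound that holds along sample paths with the exact constant. In the limit problem, steady operation is optimal in the long run for one user with isotropic first-order fading, at all but countably many speeds. We give a two-cluster example in which cyclic training is strictly better, and a two-user example in which deliberate interference supports speeds higher than zero-forcing by an unbounded factor.

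**Index Terms**—Beam tracking, rate adaptation, ACK/NACK feedback, restless bandit, large antenna arrays, Fisher information.

## I. INTRODUCTION

A millimeter-wave link depends on array gain, and that gain decays unless the beam follows the channel. Cellular systems maintain it through periodic beam sweeps and reference signals. These take airtime from data, even though every acknowledged packet already says something about the beam that carried it.

Krunz, Aykin, Sarkar, and Akgun [1] built the MAMBA framework on this observation. After initial access (IA), their BS chooses a beam and a modulation and coding scheme (MCS) using only a categorical measurement of each ACK/NACK packet. Their aim is to skip reference signals and lengthen the interval between IA cycles, and they list high mobility, correlated beams, and users sharing resource blocks as future work. Their regret bound has no matching converse, and at fixed volatility it becomes trivial over long horizons. This leaves a basic question: *what is the highest throughput that any scheme can obtain from such feedback?*

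The difficulty is that one beam both carries the data and determines what is learned. The feedback is nonlinear, so the posterior is not Gaussian. The information in a report also depends on how well the beam is already aligned.

We answer the question for large arrays. Our contributions are the following:

- We prove that the optimal throughput converges to the value of a deterministic problem (Theorem 5). Multiple users, spatial correlation, non-Markov fading, and rate selection all enter one formula.
- We show that an MCS schedule drawn offline, combined with a linear filter and random dither, is asymptotically optimal to any desired accuracy.
- We prove a pathwise information bound for arbitrary adaptive policies (Lemma 3). It shows that power spent on beamforming gain contributes no probing power to first order.
- We obtain a single-letter long-run formula for one user with isotropic first-order fading. We then show by example that steady operation can be suboptimal with two clusters, and zero-forcing with two users (Corollaries 6–8).

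The results concern Gaussian clusters whose dimensions grow in proportion to $N$, over order $N^2$ slots, under the assumptions of Section III. They do not cover channels made of a fixed number of rays. The converse applies to codebook-based policies on our channel model, whereas achievability uses unrestricted precoders.

## II. RELATED WORK

The analysis in [1] uses the random-walk bandits of Slivkins and Upfal [2], with one arm per beam. Recent studies consider Thompson sampling for payload-aided near-field tracking [3] and limits on joint communication and tracking of a kinematic state [4]. In our setting the dimension of the unknown state grows with the array.

Perturbing a beam and correlating the perturbation with the feedback is an established technique. It underlies simultaneous-perturbation stochastic approximation [5], the gradient-sign algorithm of Banister and Zeidler [6], and one-bit distributed beamforming [7]. Qiu et al. [8] track a channel from signal-strength reports, and Noam and Goldsmith [9] learn a null space from one-bit observations of interference. Our algorithm belongs to this family. Describing such algorithms through deterministic overlaps is standard in the theory of online learning [10]. Our main addition is the proof that no adaptive policy does better.

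The closest converses concern static high-dimensional bandits. Lattimore and Hao [11] find the minimax regret of bandit phase retrieval up to logarithmic factors. Rajaraman et al. [12] bound the learning trajectory of a ridge bandit between two differential equations, which differ in general and suppress constants and logarithms. Singhvi et al. [13] obtain the exact Bayes regret of a linear Gaussian bandit with a fixed number of random candidate arms, where the policy cannot affect learning to first order. Here the parameter moves, the observations are nonlinear, and the policy controls the learning rate. We know of no earlier exact solution for this multi-user, clustered problem.

Lemma 3 is a relative of the van Trees inequality [14] and its filtering version [15]. Those results bound an expected error through an expected information. That does not suffice here, because throughput and information depend nonconcavely on the realized alignment. Our proof combines a change of variables with the method of mixtures [16] and the Donsker–Varadhan inequality.

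## III. SYSTEM MODEL

We write $X^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle x,y\rangle=\operatorname{Re}x^*y$. All projections are orthogonal.

### A. Channel and Beamforming

A BS with $N$ antennas sends $L$ streams to $K$ single-antenna users. Slot $t\in\{0,\dots,TN^2-1\}$ starts at time $\tau_t=t/N^2$. The positive integers $K$, $L$, and $T$ are fixed.

The space $\mathbb C^N$ is split into finitely many orthogonal angular clusters. Cluster $c$ has projection $E_c$ and dimension $N_c$, with $N_c/N\to\pi_c>0$. The $N\times K$ channel is

$$H(\tau)=\bar H(\tau)+\sum_cE_c\Theta\,\Phi_c(\tau),\qquad \bar H(\tau)=\sum_cE_c\bar\Theta\,\bar\Phi_c(\tau). \tag{1}$$

Here $\Theta$ and $\bar\Theta$ are independent $N\times\infty$ matrices with i.i.d. $\mathcal{CN}(0,1/N)$ entries. The $\infty\times K$ matrices $\Phi_c,\bar\Phi_c$ are known and independent of $N$, and their columns are continuous maps from $[0,T]$ to $\ell^2$. Every centered, mean-square continuous, proper Gaussian process has such an expansion. Each cluster can therefore have its own power, Doppler spectrum, and correlation across users.

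The BS knows $\bar H$, which represents the prediction obtained from IA. Define

$$S_0(\tau)=\sum_c\pi_c\bar\Phi_c(\tau)^*\bar\Phi_c(\tau),\qquad R(\tau)=S_0(\tau)+\sum_c\pi_c\Phi_c(\tau)^*\Phi_c(\tau).$$

We assume $S_0(\tau)\succ0$ on $[0,T]$. By continuity, $S_0\succeq s_{\min}I$ for some $s_{\min}>0$.

In slot $t$ the BS selects a precoder $F_t\in\mathbb C^{N\times L}$ with $\|F_t\|^2\le P$. With $H_t=H(\tau_t)$, the effective channel is $Z_t=F_t^*H_t$. Thus an aligned beam has gain of order one, and a random beam has gain of order $1/N$.

### B. Feedback Framework

The BS also selects a mode $m_t$ from a finite set. A mode specifies the users' MCS indices, and it may also designate a pilot slot. The slot earns expected throughput $r_{m_t}(Z_t)$, where each $r_m$ is bounded and continuous.

The BS then receives a report $y_t$ from a finite alphabet. Given the channel process, the past, and the current action, $y_t$ has law $W_{m_t}(\cdot\mid Z_t)$. Each $W_m(y\mid Z)$ is known, positive, and twice continuously differentiable in the real and imaginary parts of $Z$. Noisy ACK/NACK bits and noisy quantized signal strengths are examples.

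Define the score $G=G_m(y,Z)\in\mathbb C^{L\times K}$ by

$$\log W_m(y\mid Z+\Delta)=\log W_m(y\mid Z)+2\operatorname{Re}\operatorname{tr}(G^*\Delta)+O(\|\Delta\|^2).$$

For an $L\times L$ matrix $D\succeq0$, define

$$\mathcal I_m(Z,D)=\sum_yW_m(y\mid Z)\,G^*DG. \tag{2}$$

The score has mean zero, and $\mathcal I_m$ is locally Lipschitz and monotone in $D$.

### C. Problem Formulation

A policy chooses $(F_t,m_t)$ from $\bar H$, past reports, and independent random seeds. We seek

$$\Lambda_N(P)=\sup_{\text{policies}}\ \frac1{TN^2}\,\mathbb E\sum_tr_{m_t}(Z_t).$$

To describe the limit, call a measurable family $(\mu_\tau)_{\tau\in[0,T]}$ of probability measures on a bounded set of tuples $(m,Z,(D_c)_c)$ a *schedule*. A tuple lists a mode, a target effective channel, and a dither covariance $D_c\succeq0$ for each cluster. A schedule determines

$$J_c(\tau)=\frac1{\pi_c}\int\mathcal I_m(Z,D_c)\,d\mu_\tau,\qquad A_c(\tau)=I+\int_0^\tau\Phi_cJ_c\Phi_c^*\,d\sigma, \tag{3}$$

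$$S(\tau)=R(\tau)-\sum_c\pi_c\,\Phi_c(\tau)^*A_c(\tau)^{-1}\Phi_c(\tau). \tag{4}$$

We call $S$ the *knowledge matrix*. It is the covariance of the causal channel estimate when cluster $c$ is observed linearly in white Gaussian noise at information rate $J_c$.

The schedule is *feasible at power $P$* if, for almost every $\tau$ and $\mu_\tau$-almost surely,

$$\operatorname{tr}\big(ZS(\tau)^{-1}Z^*\big)+\sum_c\operatorname{tr}D_c\le P. \tag{5}$$

The first term is the power needed to produce $Z$ from current knowledge, and the second is the power spent on probing. Finally, let

$$\Lambda(P)=\sup_{\text{feasible schedules}}\ \frac1T\int_0^T\!\!\int r_m(Z)\,d\mu_\tau\,d\tau. \tag{6}$$

This problem involves neither $N$ nor any observations.

## IV. PROPOSED BEAM TRACKING AND MCS SELECTION ALGORITHM

Fix a schedule and a block length $\eta$ such that $T/\eta$ is an integer. Block $k$ consists of the slots with $\tau_t\in[k\eta,(k+1)\eta)$. Let $\Phi_{c,t}=\Phi_c(\tau_t)$, and let $J_{c,t}$ be the average of $J_c$ over slot $t$. The BS keeps accumulators $Y_c$, initially zero. Their values at the start of block $k$ are denoted by $Y_c^k$.

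**Algorithm 1** Dithered Score Tracking (slot $t$ of block $k$)

1. *Predict.* Compute
$$\hat H_t=\bar H(\tau_t)+\sum_cY_c^kA_c(k\eta)^{-1}\Phi_{c,t},\qquad \hat S_t=R(\tau_t)-\sum_c\pi_c\Phi_{c,t}^*A_c(k\eta)^{-1}\Phi_{c,t}.$$
2. *Sample.* Draw $\tau$ uniformly from the slot and $(m,Z,(D_c))$ from $\mu_\tau$. Draw an $N\times L$ matrix $\Xi_t$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and set $V_t=\sum_cN_c^{-1/2}E_c\Xi_tD_c^{1/2}$.
3. *Transmit.* Use mode $m$ and precoder $F_t=\hat H_t\hat S_t^{-1}Z^*+V_t$. If this exceeds the power limit, use $F_t=0$.
4. *Update.* On receiving $y_t$, set
$$Y_c\leftarrow Y_c+\frac1NE_c\Big(V_tG_m(y_t,Z)-\frac1N\bar H(\tau_t)J_{c,t}\Big)\Phi_{c,t}^*.$$

The score is evaluated at the target $Z$, so the BS never needs the actual effective channel. The feedback affects the beam directions but not the choice of MCS.

## V. THROUGHPUT ANALYSIS

Below, $C$ denotes constants that depend only on the model and on bounds for the power and the schedule's support. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

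Gaussian concentration and a union bound over pairs of slots give, w.h.p. and for all $0\le s,t\le TN^2$,

$$H_t^*H_t=R(\tau_t)+o(1),\qquad\|H_t\|\le C,\qquad\|H_t-H_s\|\le\omega(|\tau_t-\tau_s|)+o(1), \tag{7}$$

where $\omega$ is a deterministic modulus of continuity.

***Lemma 1:*** For schedules supported on a fixed bounded set, the knowledge matrices satisfy $S_0\preceq S\preceq R$, share a modulus of continuity, and obey

$$\|S(\tau)-S'(\tau)\|\le C\sum_c\int_0^\tau\|J_c-J_c'\|\,d\sigma. \tag{8}$$

Moreover, $\Lambda$ is continuous on $(0,\infty)$.

*Proof:* The first assertions follow from $A_c\succeq I$, the continuity of $\Phi_c$ and $R$, and the identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$.

Take a schedule feasible at power $P$ and write $Z=XS(\tau)^{1/2}$, so that (5) reads $\|X\|^2+\sum_c\operatorname{tr}D_c\le P$. Fix $\alpha\in(0,1)$. For continuous $S'$ with $S_0\preceq S'\preceq R$, replace each tuple by $(m,\alpha XS'(\tau)^{1/2},(\alpha^2D_c))$. Let $\mathcal TS'$ be the resulting knowledge matrix.

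The square root is Lipschitz on matrices $\succeq s_{\min}I$, so (8) gives

$$\|\mathcal TS'(\tau)-\mathcal TS''(\tau)\|\le C\int_0^\tau\|S'-S''\|\,d\sigma,\qquad\sup_\tau\|\mathcal TS-S\|\le C(1-\alpha).$$

Picard iteration yields a fixed point, and Grönwall's inequality places it within $C(1-\alpha)$ of $S$. Its schedule is feasible at power $\alpha^2P$. As $\alpha\to1$, its throughput tends to that of the original, uniformly over schedules and bounded $P$. Since $\Lambda$ is nondecreasing, it is continuous. ■

The next lemma shows that the predictions of Algorithm 1 have the intended overlaps.

***Lemma 2:*** If Algorithm 1 is run without the power check in Step 3, then in probability

$$\max_t\big(\|\hat H_t^*\hat H_t-\hat S_t\|+\|\hat H_t^*H_t-\hat S_t\|\big)\to0. \tag{9}$$

*Proof:* Put $A=A_c(k\eta)$ and write $Y_c^k=E_c\Theta(A-I)+B_c^k$. We show by induction on $k$ that $\|B_c^k\|$ is bounded in probability and that, for fixed $x,x'\in\ell^2$,

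$$(B_c^kx)^*B_c^kx'\to\pi_cx^*(A-I)x',\qquad(B_c^kx)^*\Theta x'\to0,\qquad(B_c^kx)^*\bar\Theta x'\to0 \tag{10}$$

in probability. This is trivial for $k=0$.

*From (10) to (9) on block $k$.* The law of large numbers gives $(\Theta x)^*E_c\Theta x'\to\pi_cx^*x'$, and likewise for $\bar\Theta$, while mixed terms vanish. Fix $\tau$ and $b\in\mathbb C^K$, and take $x=A^{-1}\Phi_c(\tau)b$. Since $(A-I)^2+(A-I)=(A-I)A$, both $\|Y_c^kx\|^2$ and $(Y_c^kx)^*H(\tau)b$ converge to

$$\pi_c\,b^*\Phi_c(\tau)^*(I-A^{-1})\Phi_c(\tau)b.$$

Summing over clusters and adding the contribution $b^*S_0b$ of $\bar H$ gives the convergence in (9) at fixed $\tau$. It is uniform over the block by (7), its analogue for $\bar H$, and the boundedness in probability of $\|Y_c^k\|$.

*Mean of the update.* Condition on $\Theta$, $\bar\Theta$, and the earlier blocks. We may restrict to an event of high probability on which (7) holds and the error in (9) on block $k$ is $o(1)$. The slots of block $k$ are conditionally independent.

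Given also the tuple drawn in slot $t$, we have $Z_t=Z^\circ+V_t^*H_t$, where $Z^\circ=Z\hat S_t^{-1}\hat H_t^*H_t=Z+o(1)$. With $G^\circ=G_m(y,Z^\circ)$,

$$W_m(y\mid Z_t)=W_m(y\mid Z^\circ)\big[1+2\operatorname{Re}\operatorname{tr}(V_t^*H_tG^{\circ*})\big]+O(\|V_t^*H_t\|^2).$$

The remainder bound holds globally because $0\le W_m\le1$. The dither is centered and proper, so for fixed $X\in\mathbb C^{N\times L}$,

$$\mathbb E\big[V_t\cdot2\operatorname{Re}\operatorname{tr}(V_t^*X)\big]=\sum_cE_cXD_c/N_c.$$

For every unit vector $w$, we also have $\mathbb E\big[\|V_t^*w\|\,\|V_t^*H_t\|^2\big]\le CN^{-3/2}$. By duality, the remainder contributes $O(N^{-3/2})$ in norm to $\mathbb E[V_tG_m(y_t,Z)]$. Averaging over the tuple gives

$$\mathbb E\big[E_cV_tG_m(y_t,Z)\big]=N^{-1}E_cH_tJ_{c,t}+o(N^{-1}).$$

Let $X_t$ be $N^{-1}E_cV_tG_m(y_t,Z)\Phi_{c,t}^*$ minus its conditional mean. Over the block, $N^{-2}\sum_t\Phi_{c,t}J_{c,t}\Phi_{c,t}^*$ converges in Frobenius norm to $\Delta A=A_c((k+1)\eta)-A$. Since $\mathbb E\|\Theta M\|^2=\|M\|^2$ for deterministic $M$, Step 4 gives

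$$B_c^{k+1}=B_c^k+\sum_tX_t+o(1)\quad\text{in probability.}$$

*Fluctuations.* The scores in Step 4 are bounded. Hence $\mathbb E\|X_t\|^4\le CN^{-4}$ and, for fixed $w$,

$$\mathbb E\|X_t^*w\|^2\le CN^{-3}\|w\|^2.$$

Therefore $\sum_tX_t$ is bounded in mean square, and its inner products with $\Theta x'$, $\bar\Theta x'$, and $B_c^kx'$ vanish in probability.

In $\sum_{s,t}(X_sx)^*X_tx'$, the off-diagonal part has mean zero and variance $O(N^4\cdot N^{-3}\cdot N^{-2})$. The diagonal part has variance $O(N^{-2})$. Its mean tends to $\pi_cx^*\Delta Ax'$, because $V_t^*E_cV_t\to D_c$ in mean and the law of $y_t$ approaches $W_m(\cdot\mid Z)$, uniformly over tuples. This proves (10) for $k+1$. ■

For the converse, fix an arbitrary policy for each $N$. We extract a schedule from its sample path.

Take the eigenvectors of $N^{-2}\sum_{t\in\text{block }k}F_tF_t^*$ whose eigenvalues exceed $N^{-1/2}$. Let $\Pi_k$ project onto the span of their images under all the $E_c$. This projection has rank $O(\sqrt N)$, commutes with each $E_c$, and is known to the BS when the block ends. For $t$ in block $k$, put

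$$D_{c,t}=F_t^*E_c(I-\Pi_k)F_t.$$

The *realized schedule* puts unit mass on $(m_t,Z_t,(D_{c,t}))$ during slot $t$. In the next two lemmas, $A_c$ and $S$ are the random quantities that (3) and (4) assign to it.

***Lemma 3:*** Fix a block $k$, and let $n$ be the first slot index after it. For every $\delta>0$, w.h.p.,

$$H_n^*\Pi_kH_n\preceq S(\tau_n)+\delta I.$$

*Proof:* Fix a cluster $c$ and a deterministic unit vector $\varphi\in\ell^2$. Define

$$g=E_c\Theta\varphi,\qquad a_t=\varphi^*\Phi_{c,t},\qquad\lambda=\varphi^*A_c(\tau_n)\varphi.$$

The vector $g\sim\mathcal{CN}(0,E_c/N)$ is independent of the $\sigma$-field $\mathcal G$ generated by $\bar H$, the seeds, and all the matrices $H_t-ga_t$. W.h.p., (7) holds and $\|g\|\le2$. On that event, $1\le\lambda\le C$.

Given $\mathcal G$ and $y_0,\dots,y_{n-1}$, the actions before slot $n$ are determined. The conditional density of $g$ on the range of $E_c$ is therefore proportional to $e^{\ell(g)}$, where

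$$\ell(g)=-N\|g\|^2+\sum_{t<n}\log W_{m_t}(y_t\mid Z_t)$$

and $Z_t$ depends on $g$ through the term $F_t^*ga_t$. The derivative of $\ell$ in direction $\xi$ is $2\langle U,\xi\rangle$, with

$$U=-Ng+\sum_{t<n}u_t,\qquad u_t=E_cF_tG_{m_t}(y_t,Z_t)a_t^*.$$

Fix $\kappa\ge2$ and let $M=\sum_{t<n}E_cF_tF_t^*E_c$. Let $Q$ project onto the vectors in the range of $E_c$ that are orthogonal to all of the following:

- the range of $\Pi_k$;
- the columns of $H_n-ga_n$;
- the eigenvectors of $M$ with eigenvalues above $\kappa N$.

Then $Q$ is determined by $\mathcal G$ and the reports. Since $\operatorname{tr}M\le PTN^2$,

$$\operatorname{rank}Q\ge N(\pi_c-C/\kappa-o(1)),\qquad QMQ\preceq\kappa NI,\qquad QH_n=Qga_n. \tag{11}$$

We bound $-\langle U,Qg\rangle$ from both sides.

*Step 1: lower bound.* Let $\theta=\kappa^{-2}$. A linear change of variables in the conditional density shows that

$$\mathbb E\Big[e^{\ell(g+\theta Qg)-\ell(g)}(1+\theta)^{2\operatorname{rank}Q}\Big]=1.$$

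By Markov's inequality, the logarithm of the integrand is at most $\sqrt N$ w.h.p. On the other hand, Taylor's theorem, (7), and (11) give

$$\ell(g+\theta Qg)-\ell(g)\ge2\theta\langle U,Qg\rangle-C\kappa N\theta^2.$$

Combining these with $\log(1+\theta)\ge\theta-\theta^2/2$ yields, w.h.p.,

$$-\langle U,Qg\rangle\ge N(\pi_c-C/\kappa). \tag{12}$$

*Step 2: upper bound.* In this step, set $u_t=0$ whenever the bound on $\|H_t\|$ in (7) fails. W.h.p. this changes nothing. Let $\mathbb E_t$ average over $y_t$ given the channel, the seeds, and the earlier reports. Then $\mathbb E_tu_t=0$ and $\|u_t\|\le C$. Define

$$q(\xi)=N\|\xi\|^2+2\sum_{t<n}\mathbb E_t\langle u_t,\xi\rangle^2.$$

A centered random variable with $|X|\le b$ satisfies $\mathbb Ee^X\le\exp(\tfrac12e^b\,\mathbb EX^2)$. Applying this slot by slot, and then integrating over $g$, shows that for each fixed $\xi$,

$$\mathbb E\exp\big(2\langle U,\xi\rangle-e^{C\|\xi\|}q(\xi)\big)\le1.$$

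Integrate over $\xi\sim\nu_0=\mathcal{CN}(0,\beta E_c/N)$, where $\beta\in(0,1)$ is small and fixed, and apply Markov's inequality. The Donsker–Varadhan inequality $\int f\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+\log\int e^fd\nu_0$ then gives, w.h.p. and *simultaneously for all Gaussian $\nu$*,

$$2\Big\langle U,\int\xi\,d\nu\Big\rangle\le\int e^{C\|\xi\|}q(\xi)\,d\nu+\mathrm{KL}(\nu\|\nu_0)+\sqrt N. \tag{13}$$

We may therefore let $\nu$ depend on the sample path. Let $\Pi$ project onto the sum of the ranges of $\Pi_0,\dots,\Pi_k$. It has rank $O(\sqrt N)$ and commutes with $E_c$. Choose $\nu$ to be the law of

$$\xi_0+\sqrt\beta\,\big(I-\Pi+N^{-1}\Pi\big)w,\qquad\xi_0=-\beta\lambda Qg,\quad w\sim\mathcal{CN}(0,E_c/N).$$

The formula for Gaussian relative entropy gives

$$\mathrm{KL}(\nu\|\nu_0)=N\beta\lambda^2\|Qg\|^2+O(\sqrt N\log N).$$

By (11), $q(\xi_0)\le C\kappa N\beta^2$. Since $q(\xi)\le CN^2\|\xi\|^2$, the noise in the range of $\Pi$ contributes $o(1)$ to $\int q\,d\nu$. The remaining noise contributes at most

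$$\beta N_c+\frac\beta N\sum_{t<n}\mathbb E_t\|(I-\Pi)u_t\|^2\le\beta N_c+\frac\beta N\sum_{t<n}a_t\mathcal I_{m_t}(Z_t,D_{c,t})a_t^*=\beta N(\pi_c\lambda+o(1)).$$

Here we used $F_t^*E_c(I-\Pi)F_t\preceq D_{c,t}$. This is where the power sent along persistent beam directions drops out.

On $\{\|w\|\le2\}$, the factor $e^{C\|\xi\|}$ is at most $1+C\sqrt\beta$. By Gaussian tails, the complementary event contributes $o(1)$ to the integral on the right of (13). Dividing (13) by $\beta N$ gives

$$-\frac{2\lambda}N\langle U,Qg\rangle\le\lambda^2\|Qg\|^2+\pi_c\lambda+C(\sqrt\beta+\kappa\beta)+o(1). \tag{14}$$

*Step 3: optimization over $\varphi$.* Combine (12) and (14), choosing first $\kappa$ large and then $\beta$ small. For any $\delta'>0$, we obtain $\|Qg\|^2\ge\pi_c/\lambda-\delta'$ w.h.p. Since $E_c(I-\Pi_k)\succeq Q$, (11) implies that for all unit $b\in\mathbb C^K$,

$$\|E_c(I-\Pi_k)H_nb\|^2\ge\pi_c\frac{|\varphi^*\psi|^2}{\varphi^*A\varphi}-C\delta',\qquad\psi=\Phi_{c,n}b,\quad A=A_c(\tau_n). \tag{15}$$

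The ratio is unchanged by rescaling $\varphi$, so (15) holds w.h.p. for any fixed finite set of nonzero vectors $\varphi$.

The best choice, $A^{-1}\psi$, is random. However, $A^{-1}\psi=\psi-(A-I)A^{-1}\psi$. By (3) and (7), it therefore lies in a fixed multiple of the closed convex hull of $\{\Phi_c(\tau)b:\tau\le T,\ \|b\|\le1\}$, which is compact. Take a finite $\delta'$-net of this set consisting of nonzero vectors. For the net point $\varphi$ nearest to $A^{-1}\psi$,

$$\frac{|\varphi^*\psi|^2}{\varphi^*A\varphi}\ge2\operatorname{Re}\varphi^*\psi-\varphi^*A\varphi\ge\psi^*A^{-1}\psi-C\delta'^2.$$

Sum (15) over clusters and subtract the result from $b^*H_n^*H_nb=b^*R(\tau_n)b+o(1)$. Taking $\delta'$ small completes the proof. ■

***Lemma 4:*** For every $\epsilon>0$, w.h.p. the realized average of $r_{m_t}(Z_t)$ is at most $\Lambda((1+\epsilon)P)+\epsilon$.

*Proof:* For $t$ in block $k$, with $n$ as in Lemma 3, put $Z_t'=F_t^*\Pi_kH_n$. Then

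$$Z_t-Z_t'=F_t^*(H_t-H_n)+F_t^*(I-\Pi_k)H_n.$$

By (7), the first term has norm at most $C\omega(\eta)+o(1)$. By the definition of $\Pi_k$, the squared norms of the second term sum over the block to at most $N^{3/2}\|H_n\|^2$. Hence the time average of $\|Z_t-Z_t'\|$ is at most $C\omega(\eta)+o(1)$.

Replace $Z_t$ by $Z_t'$ in the realized schedule, and let $S'$ be the new knowledge matrix. For small $\eta$, the throughput changes by at most $\epsilon$. For small $\eta$ and $\delta$, Lemmas 1 and 3 and the bound $S'\succeq s_{\min}I$ give, w.h.p. for every block $k$ and throughout its slots,

$$H_n^*\Pi_kH_n\preceq(1+\epsilon)S'(\tau).$$

Thus $\Pi_kH_nS'(\tau)^{-1/2}$ has squared operator norm at most $1+\epsilon$, and

$$\operatorname{tr}\big(Z_t'S'(\tau)^{-1}Z_t'^*\big)+\sum_c\operatorname{tr}D_{c,t}\le(1+\epsilon)\|\Pi_kF_t\|^2+\|(I-\Pi_k)F_t\|^2\le(1+\epsilon)P.$$

The modified schedule is therefore feasible at power $(1+\epsilon)P$, and its throughput is at most $\Lambda((1+\epsilon)P)$. ■

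***Theorem 5:*** Under the assumptions of Section III, for every $P>0$,

$$\lim_{N\to\infty}\Lambda_N(P)=\Lambda(P).$$

For every $\epsilon>0$, Algorithm 1 with a suitable schedule and block length has limiting throughput at least $\Lambda(P)-\epsilon$.

*Proof:* Rewards are bounded and the policies in Lemma 4 were arbitrary. Together with Lemma 1, this gives $\limsup_N\Lambda_N(P)\le\Lambda(P)$.

Conversely, take a schedule feasible at power $P'<P$ and run Algorithm 1 without the power check. By Gaussian tails and a union bound, the quantities $V_t^*H_t$, $V_t^*\hat H_t$, and $\|V_t\|^2-\sum_c\operatorname{tr}D_c$ vanish in probability, uniformly in $t$. Lemma 2 then gives, uniformly over slots,

$$Z_t=Z+o(1),\qquad\|F_t\|^2=\operatorname{tr}(Z\hat S_t^{-1}Z^*)+\sum_c\operatorname{tr}D_c+o(1).$$

For $\tau$ in slot $t$, we have $\|\hat S_t-S(\tau)\|\le C\eta+o(1)$, and both matrices are $\succeq s_{\min}I$. For small $\eta$, (5) therefore implies that w.h.p. no slot exceeds power $P$, so the check has no effect. The expected throughput converges to that of the schedule. Taking the supremum over schedules and letting $P'\uparrow P$ completes the proof. ■

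Theorem 5 also gives the optimal regret. A dynamic oracle that knows $H_t$ can produce exactly those $Z$ with $\operatorname{tr}(Z(H_t^*H_t)^{-1}Z^*)\le P$. By (7), the least possible regret per slot converges to

$$\frac1T\int_0^T\max_{m,Z}\big\{r_m(Z):\operatorname{tr}(ZR(\tau)^{-1}Z^*)\le P\big\}\,d\tau-\Lambda(P).$$

## VI. PERFORMANCE EVALUATION

We now evaluate the limit problem in three settings. Throughout, $P=1$, and "long-run" refers to $T\to\infty$ after $N\to\infty$.

Each coordinate of cluster $c$ has covariance $N^{-1}e^{-v_c|\tau-\tau'|/2}$, and we call $v_c>0$ its *speed*. IA supplies an estimate of $H(0)$ that captures a fraction $s_0\in(0,1)$ of its variance. For one user, (4) becomes the Kalman–Bucy equation [17]:

$$S=\sum_c\pi_cs_c,\qquad\dot s_c=J_c(1-s_c)^2-v_cs_c,\qquad s_c(0)=s_0. \tag{16}$$

A schedule is *steady* if $\mu_\tau$ is eventually independent of $\tau$.

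### A. One User and One Cluster

Let $K=L=1$. Suppose that $r_m$ and $W_m$ are functions of the gain $x=|Z|^2$, with $W_m$ twice continuously differentiable in $x$. Then $\mathcal I_m=Dx\,i_m(x)$, where $i_m=\sum_y(\partial_xW_m)^2/W_m$. Writing $x=\rho S$ turns (5) into $\rho+D\le1$. Define

$$\bar v(s)=(1-s)^2\max_{m,\ \rho\in[0,1]}\rho(1-\rho)\,i_m(\rho s),\qquad s_{\max}=\inf\{s\ge s_0:\bar v(s)<v\}.$$

***Corollary 6:*** For all but countably many speeds $v$, the optimal long-run throughput is the larger of $r_0=\max_mr_m(0)$ and

$$\sup\Big\{\int r_m(\rho s)\,d\mu:\ 0<s\le s_{\max},\ \ (1-s)^2\!\int\rho(1-\rho)\,i_m(\rho s)\,d\mu\ge v\Big\}, \tag{17}$$

where $\mu$ ranges over distributions of $(m,\rho)$. Steady schedules approach this value.

*Proof:* Denote the claimed value by $\Lambda_\infty(v)$. It is nonincreasing in $v$.

By (16), $\dot S\le S(\bar v(S)-v)$, so $S\le s_{\max}$ at all times. Take any weak limit, as $T\to\infty$, of the occupation measures of $(S,m,\rho,D)$ under feasible schedules. For continuous $\chi$, the integral $\int_0^T\chi(S)\dot S\,d\tau$ is bounded. Under the limit measure, therefore,

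$$\mathbb E\Big[\chi(S)\,S\big((1-S)^2D\rho\,i_m(\rho S)-v\big)\Big]=0.$$

Since $D\le1-\rho$, the conditional law of $(m,\rho)$ given $S=s$ satisfies the constraint in (17) for almost every $s>0$. At $s=0$ the reward is at most $r_0$. This proves the upper bound $\Lambda_\infty(v)$.

Now let $(s,\mu)$ be feasible in (17) for some $v'>v$. If $s\le s_0$, send no dither until $S=s$. Otherwise $\bar v\ge v'$ on $[s_0,s]$, and following the maximizer in $\bar v$ reaches $s$ in finite time. From then on, use $\mu$ with $D=\theta(1-\rho)$, where $\theta\le1$ is chosen to make $\dot S=0$. The value $r_0$ is attained with $Z=0$. We obtain the lower bound $\Lambda_\infty(v')$, and the bounds agree at continuity points of $\Lambda_\infty$. ■

In particular, no beamforming gain can be sustained above the speed $\max_s\bar v(s)$. The quality of IA matters in the long run only through $s_{\max}$.

### B. Two Clusters

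Corollary 6 supports the aim in [1] of dispensing with periodic training. That conclusion can fail once clusters fade at different speeds.

Let $K=L=1$, $\pi_1=\pi_2=1/2$, $v_1=15/368$, and $v_2=35/92$. There is one mode. Its one-bit report equals 1 with probability $\sin^2(x+1/4)$ for $x\in[0,1]$, so $i(x)=4$ there. The reward is zero for $x\le5/8$ and positive for $x>5/8$.

***Corollary 7:*** In this model, every feasible steady schedule has zero long-run throughput, whereas a feasible schedule that cycles through three phases has positive long-run throughput.

*Proof:* By (3) and (5), $J_1+J_2\le2S$. Equality, with any split between the clusters, is attained at $\rho=1/2$.

Under a steady schedule, the errors $e_c=1-s_c$ converge to values satisfying

$$v_1\frac{1-e_1}{e_1^2}+v_2\frac{1-e_2}{e_2^2}\le2-e_1-e_2.$$

Equality holds at $(e_1,e_2)=(1/4,1/2)$. The left side is convex on $(0,1]^2$, and both of its partial derivatives at that point equal $-105/23<-1$. Its tangent plane therefore forces $e_1+e_2\ge3/4$. Hence $x\le\lim S\le5/8$, and the long-run throughput is zero.

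Let $s^\circ=(3/4,1/2)$, $S^\circ=5/8$, and $J^\circ=(45/92,70/92)$ describe this equilibrium. In the first phase, use $J_c=J_c^\circ S/S^\circ$. If $u=\min_cs_c/s_c^\circ<1$, then $S/S^\circ\ge u$, and a minimizing coordinate satisfies

$$\dot s_c\ge uJ_c^\circ\big[(1-us_c^\circ)^2-(1-s_c^\circ)^2\big]>0.$$

The reverse inequalities hold when $u=\max_cs_c/s_c^\circ>1$. So the state converges to $s^\circ$, uniformly over initial states whose coordinates are bounded away from zero.

In the second phase, use $J=(0,2S)$. At $s^\circ$ this gives $2\dot S=J_1^\circ(1/4-1/16)>0$, so a short burst lifts $S$ strictly above $5/8$. In the third phase, transmit briefly with $\rho=1$.

By continuity, the last two phases earn a fixed positive amount from every state sufficiently near $s^\circ$. A first phase of fixed length returns the state to that neighborhood, and the cycle repeats. ■

### C. Two Users Sharing a Resource Block

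Let $K=L=2$, with one cluster, independent channels of speed $v$, and $s_0=1/2$. For $j\ne k$, user $k$ has signal-to-interference-plus-noise ratio

$$\Gamma_k=\frac{|Z_{kk}|^2}{n_0+|Z_{jk}|^2},\qquad n_0=\frac1{64\gamma},$$

where $\gamma\ge1$ is the decoding threshold. The users send conditionally independent ACKs with probabilities $p(\Gamma_k/\gamma)$. Here $p:[0,\infty)\to(0,1)$ is nondecreasing, twice continuously differentiable, and constant on $[0,1]$, with $p'(2)>0$. The reward is $\sum_k[p(\Gamma_k/\gamma)-p(0)]$, which discounts false ACKs. Put

$$\iota(u)=\frac{u^2p'(u)^2}{p(u)(1-p(u))},\qquad\iota_{\max}=\max_{0\le u\le64}\iota(u).$$

A schedule is *zero-forcing* if its matrices $Z$ are diagonal. This includes serving the users in turn without leakage.

***Corollary 8:*** If $v>4096\,\iota_{\max}$, every feasible zero-forcing schedule has zero long-run throughput. If $v\le2\gamma\,\iota(2)$, a feasible schedule with deliberate interference has throughput $2[p(2)-p(0)]>0$. The ratio of the second speed to the first grows linearly in $\gamma$.

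*Proof:* The two users' scores are independent and centered. Hence $J$ and $S$ are diagonal, and each user obeys (16). If $D$ is diagonal or $Z_{jk}=0$, (2) gives

$$\mathcal I_{kk}=\iota(\Gamma_k/\gamma)\left[\frac{D_{kk}}{|Z_{kk}|^2}+\frac{D_{jj}|Z_{jk}|^2}{(n_0+|Z_{jk}|^2)^2}\right],$$

interpreted as zero when $\Gamma_k\le\gamma$.

Under zero-forcing, $\Gamma_k/\gamma=64|Z_{kk}|^2\le64S_{kk}$, and so $J_{kk}\le64\,\iota_{\max}$. By (16), $\limsup S_{kk}\le64\,\iota_{\max}/v<1/64$. Eventually $\Gamma_k<\gamma$, and the reward vanishes.

For the second claim, take $|Z_{kk}|^2=1/16$, $|Z_{jk}|^2=n_0$, and $D=I/4$. Then $\Gamma_k=2\gamma$ and $J_{kk}\ge4\gamma\,\iota(2)$. The drift in (16) at $S_{kk}=1/2$ is at least $\gamma\,\iota(2)-v/2\ge0$, so $S_{kk}\ge1/2$ at all times. The power in (5) is at most $1/4+4n_0+1/2<1$. ■

Interference at the noise level makes each ACK sensitive to the dither on the *other* user's beam. At high thresholds, that dither is far more informative than the dither on the user's own beam.

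## VII. CONCLUSIONS

For large arrays with clustered Gaussian fading on the $N^2$ time scale, and smooth finite-alphabet feedback, optimal beam tracking and rate adaptation reduce to the deterministic problem (6). The reduction has two parts. The sample path of any policy is, with high probability, close to a feasible schedule. Conversely, a dithered linear filter realizes any feasible schedule with arbitrarily little extra power. The limit problem shows that the value of periodic training depends on the cluster structure, and that removing all interference can make tracking impossible.

**Future Directions:** We have not obtained a convergence rate in $N$, or results for horizons much longer than $N^2$ slots. Unknown channel statistics, constant-modulus precoders, and channels that combine diffuse clusters with individual rays also remain open.
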